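# A direct proof of the vectorial Ekeland principle with variable order structure under a corrected semicontinuity assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

Soleimani and Tammer [13, Theorem 6.6] state an Ekeland principle for an approximately minimal solution $\bar x$ of a vector optimization problem with variable order structure. Their statement assumes a directional lower semicontinuity of the objective $f$, whereas their proof uses this property for $f-f(\bar x)$. We show by an example that the statement is false as printed. Under the assumption used in their proof, we obtain all three conclusions, with the same constants, from one short recursion. We use no scalarizing functional, scalar variational principle or ordering principle, and we do not assume that $f$ is bounded from below. Under the printed assumptions, the same recursion gives both minimality conclusions, without the distance estimate.

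**Key Words:** Ekeland's variational principle, variable order structure, approximate minimal solution, lower semicontinuity.

**Mathematics subject classifications:** 90C29, 90C48, 58E30.

## 1 Introduction

In optimization problems without compactness, one often has to work with approximate solutions. Ekeland's principle [4, 5] finds, near such a solution, an exact solution of a slightly perturbed problem. Tammer [14] transferred the principle to vector optimization with a fixed domination set. Soleimani and Tammer [13, Theorem 6.6] treated domination sets that vary from point to point and need not be convex or conic. They construct a nonlinear functional, establish its continuity, monotonicity, subadditivity and translation properties, apply the scalar principle, and translate the result back. Later versions [1, 12] also use scalarization. The simplest earlier treatment known to us is that of Bao, Mordukhovich, Soubeyran and Tammer [2, Theorem 3.4], which still quotes both the properties of the functional and the scalar principle.

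Here both ingredients are replaced by one recursion, about as long as a proof of the scalar principle alone. The simplification comes from the fact that the theorem asserts *weak* minimality. A failure of weak minimality at the limit of a sequence is a strict inequality, so it already offers an improvement of fixed size at every late term. This is impossible if each step takes at least half of the available improvement and the total improvement is finite. In particular, we do not need the usual Ekeland order on the domain or the closedness of its sections.

The devices we use have a history. Taking a nearly best step is the classical method of [3, 5]; Gigli [6] presents it for Ekeland's principle and for the Hahn decomposition, and our last step follows the pattern of the latter. Following pairs consisting of a point and a level goes back to the Bishop–Phelps type argument in [4]. Göpfert and Tammer [7] already proved a vector principle by induction without the scalar one. For fixed cones, compare [8] for closedness conditions along a line in the image space, and see Qiu [11] for the observation that approximate minimality can replace boundedness from below. Our contribution is the short argument in the setting of [13], together with a correction of its statement.

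Section 2 fixes the setting. Section 3 shows that the semicontinuity assumption printed in [13] is insufficient. Section 4 proves the theorem under the assumption that the proof in [13] uses, and then determines what remains true under the printed one.

## 2 Preliminaries

Let $X$ be a real Banach space, $S\subseteq X$ a closed set, $Y$ a real linear topological space, $f:X\to Y$, $\epsilon\ge0$ and $k^0\in Y\setminus\{0\}$. A cone is a set that is stable under multiplication by nonnegative numbers; it need not be convex.

**Definition 2.1.** Let $D:X\rightrightarrows Y$ and $z\in S$.

1. The point $z$ is *$\epsilon k^0$-minimal*, written $z\in\epsilon k^0\text{-}M(S,f,D)$, if $f(x)+\epsilon k^0\notin f(z)-(D(z)\setminus\{0\})$ for all $x\in S$.
2. The point $z$ is *weakly $\epsilon k^0$-minimal*, written $z\in\epsilon k^0\text{-}WM(S,f,D)$, if $f(x)+\epsilon k^0\notin f(z)-\operatorname{int}D(z)$ for all $x\in S$.

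For $\epsilon=0$ the prefix is omitted. In [13, Section 6] the first notion occurs both with $D(z)\setminus\{0\}$ and with $D(z)$. We use it as a hypothesis and have chosen the weaker form, so our results cover both.

The following are the hypotheses of [13, Theorem 6.6] other than semicontinuity and boundedness.

**Assumption (A).** The maps $D,B:X\rightrightarrows Y$ and the point $\bar x\in\epsilon k^0\text{-}M(S,f,D)$ satisfy, for every $\omega\in S$:

- $D(\omega)$ is proper, pointed, closed and solid, and $0\in\partial D(\omega)$;
- $D(\omega)+(0,\infty)k^0\subseteq\operatorname{int}D(\omega)$ and $D(\omega)+D(\omega)\subseteq D(\omega)\subseteq D(\bar x)$;
- $B(\omega)$ is a cone, $k^0\in\operatorname{int}B(\omega)$ and $D(\omega)+(B(\omega)\setminus\{0\})\subseteq D(\omega)$.

Under (A), put $K=D(\bar x)$ and write $y\preceq y'$ for $y'-y\in K$. This relation is reflexive, transitive and invariant under translations, and $0\preceq tk^0$ for $t\ge0$. Since $0\in D(\omega)$, we have

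$$B(\omega)\subseteq D(\omega)\subseteq K\qquad(\omega\in S).\tag{1}$$

If $y\in\operatorname{int}K$, then $y-\eta k^0\in K$ for small $\eta>0$. Together with (A), this gives $\operatorname{int}K=K+(0,\infty)k^0$. Thus, for $y,y'\in Y$ and $r\in\mathbb R$,

$$y+rk^0\in y'-\operatorname{int}K\iff y+hk^0\preceq y'\ \text{ for some }h>r.\tag{2}$$

Since $0\notin\operatorname{int}K$, the $\epsilon k^0$-minimality of $\bar x$ and (2) yield

$$x\in S,\quad f(x)+hk^0\preceq f(\bar x)\quad\Longrightarrow\quad h\le\epsilon.\tag{3}$$

## 3 Different semicontinuity assumptions

We use the notion of semicontinuity from [13, Definition 6.1].

**Definition 3.1.** A map $g:X\to Y$ is *$(k^0,D,S)$-lsc* if $\{x\in S\mid g(x)\in tk^0-\operatorname{cl}D(\omega)\}$ is closed for all $t\in\mathbb R$ and $\omega\in S$.

Theorem 6.6 of [13] assumes (A) and that $f$ is $(k^0,D,S)$-lsc and bounded from below on $S$. It asserts that some $x_\epsilon\in S$ satisfies

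- **(E1)** $x_\epsilon\in\epsilon k^0\text{-}WM(S,f,B)$;
- **(E2)** $\|\bar x-x_\epsilon\|\le\sqrt\epsilon$;
- **(E3)** $x_\epsilon\in WM(S,f_{\epsilon k^0},B)$, where $f_{\epsilon k^0}(x)=f(x)+\sqrt\epsilon\,\|x-x_\epsilon\|k^0$.

Just before its formula (21), the proof in [13] takes $\bar f=f-f(\bar x)$ to be $(k^0,D,S)$-lsc as well, and it applies the scalar principle to a scalarization of $\bar f$. However, Definition 3.1 is not invariant under subtracting a constant vector. The next example shows that no other argument can close this gap.

**Example 3.2.** Let $X=\mathbb R$, $S=[0,2]$, $Y=\mathbb R^2$, $D\equiv B\equiv\mathbb R^2_+$, $k^0=(1,1)$, $\epsilon=1$, $\bar x=0$ and

$$f(x)=\bigl(5-2x,\ 1-2x+\lfloor 2x\rfloor\bigr).$$

Then $f(S)\subseteq[1,5]\times(0,1]$, so $f$ is bounded on $S$. The first coordinate is never smaller than the second, so

$$\{x\in S\mid f(x)\in tk^0-\mathbb R^2_+\}=\{x\in S\mid 5-2x\le t\}.$$

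Hence $f$ is $(k^0,D,S)$-lsc. Moreover, $f(0)-k^0-\mathbb R^2_+=(4,0)-\mathbb R^2_+$ does not meet $f(S)$. Thus all the printed hypotheses hold.

Let $z\in[0,2)$. For small $\eta>0$ we have $z+\eta\in S$ and $\lfloor2(z+\eta)\rfloor=\lfloor2z\rfloor$, and therefore

$$f(z+\eta)+\eta k^0=f(z)-\eta k^0\in f(z)-\operatorname{int}\mathbb R^2_+.$$

So (E3) forces $x_\epsilon=2$, which violates (E2).

The same example applies to [13, Corollary 6.7]. With domain $[0,2]$ and auxiliary cone $\{0\}\cup\operatorname{int}\mathbb R^2_+$, it also applies to Theorem 3.4 in the arXiv version of [2].

We therefore place the semicontinuity assumption on $f-f(\bar x)$, as the proof in [13] does. The two assumptions are equivalent when $f(\bar x)\in\mathbb Rk^0$, in particular when $Y=\mathbb R$. Both hold if all the sets $\{x\in S\mid f(x)\in y-D(\omega)\}$, with $y\in Y$ and $\omega\in S$, are closed. This covers continuous maps and the usual level-set notion of cone semicontinuity (see [9, 10]).

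## 4 The variational principle via a direct recursion

The following lemma contains the whole construction.

**Lemma 4.1.** *Let (A) hold, let $y_0\in Y$, and put*

$$L(t)=\{x\in S\mid f(x)+tk^0\preceq y_0\}\qquad(t\in\mathbb R).$$

*Suppose that $x_0\in L(0)$, and that $L(t)$ is closed for $0\le t\le\epsilon$ and empty for $t>\epsilon$. Then there is $z\in L(0)$ with $\|z-x_0\|\le\sqrt\epsilon$ such that, for all $x\in S$ and $h\in\mathbb R$,*

$$f(x)+hk^0\preceq f(z)\quad\Longrightarrow\quad h\le\epsilon\ \text{ and }\ h\le\sqrt\epsilon\,\|x-z\|.\tag{4}$$

**Proof.** If $\epsilon=0$, take $z=x_0$. Let $\epsilon>0$ and $t_0=0$. Given $x_n\in L(t_n)$, set

$$H_n=\{h\ge0\mid \sqrt\epsilon\,\|x-x_n\|\le h\ \text{ for some }x\in L(t_n+h)\}.$$

Then $0\in H_n\subseteq[0,\epsilon-t_n]$. Choose $h_n\in H_n$ with $2h_n\ge\sup H_n$, let $x_{n+1}$ be a corresponding point $x$, and put $t_{n+1}=t_n+h_n$. Since $t_n\le\epsilon$ for all $n$,

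$$\sqrt\epsilon\sum_{n\ge0}\|x_{n+1}-x_n\|\le\sum_{n\ge0}h_n\le\epsilon.$$

Hence $h_n\to0$, and $(x_n)$ converges to a point $z$ with $\|z-x_0\|\le\sqrt\epsilon$. The sets $L(t_n)$ are closed and decreasing, so they all contain $z$.

Now let $f(x)+hk^0\preceq f(z)$. By transitivity, $x\in L(t_n+h)$ for every $n$. The case $n=0$ gives $h\le\epsilon$. If $h>\sqrt\epsilon\,\|x-z\|$, then $h>\sqrt\epsilon\,\|x-x_n\|$ for all large $n$. For these $n$ we have $h\in H_n$, so $0<h\le2h_n$. This contradicts $h_n\to0$. □

We can now prove the corrected form of [13, Theorem 6.6].

**Theorem 4.2.** *Let (A) hold. Suppose that $f-f(\bar x)$ is $(k^0,D,S)$-lsc, or merely that the sets*

$$\{x\in S\mid f(x)-f(\bar x)\in-tk^0-D(\bar x)\},\qquad 0\le t\le\epsilon,$$

*are closed. Then some $x_\epsilon\in S$ satisfies (E1), (E2) and (E3). Moreover, (E1) and (E3) hold with $D$ in place of $B$.*

**Proof.** By (3), Lemma 4.1 applies with $y_0=f(\bar x)$ and $x_0=\bar x$. The resulting point $x_\epsilon=z$ satisfies (E2). By (2) and (4), for every $x\in S$, neither $f(x)+\epsilon k^0$ nor $f(x)+\sqrt\epsilon\,\|x-z\|k^0$ lies in $f(z)-\operatorname{int}K$. By (1), the same is true with $B(z)$ or $D(z)$ in place of $K$. Since $f_{\epsilon k^0}(z)=f(z)$, this gives (E1) and (E3) for both maps. □

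Only the metric of $S$ was used, so $S$ may be any complete metric space. If also $B(\omega)\setminus\{0\}\subseteq\operatorname{int}D(\omega)$ for all $\omega\in S$, the same proof gives (E1) and (E3) for $B$ with $M$ in place of $WM$. This is the form of conclusion considered in [2, Theorem 3.4].

A different choice of $y_0$ shows what remains true under the printed assumption.

**Corollary 4.3.** *Let (A) hold and let $f$ be $(k^0,D,S)$-lsc. Then some $x_\epsilon\in S$ satisfies (E1) and (E3).*

**Proof.** If $\epsilon=0$, then $\bar x$ has these properties by (1)–(3). Let $\epsilon>0$. For large $c>0$ we have $k^0\pm f(\bar x)/c\in B(\bar x)$. Since $B(\bar x)$ is a cone contained in $K$, it follows that $-ck^0\preceq f(\bar x)\preceq ck^0$. Thus

$$T=\{t\in\mathbb R\mid f(x)\preceq tk^0\text{ for some }x\in S\}$$

contains $c$. If $x\in S$ and $f(x)\preceq tk^0$, then $f(x)-(c+t)k^0\preceq f(\bar x)$, and (3) gives $t\ge-c-\epsilon$. So $\inf T$ is finite.

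Choose $\tau<\inf T+\epsilon$ and $x_0\in S$ with $f(x_0)\preceq\tau k^0$. For $y_0=\tau k^0$, the sets $L(t)=\{x\in S\mid f(x)\preceq(\tau-t)k^0\}$ are closed, and they are empty for $t>\epsilon$. Lemma 4.1 gives a point $z$ satisfying (4). As in the proof of Theorem 4.2, (E1) and (E3) follow for $x_\epsilon=z$. □

## 5 Conclusions

With semicontinuity imposed on $f-f(\bar x)$, the principle of Soleimani and Tammer follows in full from a single recursion, and its boundedness hypothesis is unnecessary. With semicontinuity imposed only on $f$, as printed, (E1) and (E2) hold at $\bar x$ itself, and (E1) and (E3) hold at the point given by Corollary 4.3. Example 3.2 shows that (E2) and (E3) can then be incompatible.

## References

[1] T.Q. Bao, G. Eichfelder, B. Soleimani and Chr. Tammer, "Ekeland's variational principle for vector optimization with variable ordering structure", *J. Convex Anal.* 24 (2017) 393–415.

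[2] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran and Chr. Tammer, "Vector optimization with domination structures: variational principles and applications", arXiv:2102.08195 (2021).

[3] H. Brézis and F.E. Browder, "A general principle on ordered sets in nonlinear functional analysis", *Adv. Math.* 21 (1976) 355–364.

[4] I. Ekeland, "On the variational principle", *J. Math. Anal. Appl.* 47 (1974) 324–353.

[5] I. Ekeland, "Nonconvex minimization problems", *Bull. Amer. Math. Soc.* 1 (1979) 443–474.

[6] N. Gigli, "Some examples of use of transfinite induction in analysis", arXiv:2512.16973 (2025).

[7] A. Göpfert and Chr. Tammer, "A new maximal point theorem", *Z. Anal. Anwend.* 14 (1995) 379–390.

[8] A. Göpfert, Chr. Tammer and C. Zălinescu, "On the vectorial Ekeland's variational principle and minimal points in product spaces", *Nonlinear Anal.* 39 (2000) 909–922.

[9] A. Göpfert, H. Riahi, Chr. Tammer and C. Zălinescu, *Variational Methods in Partially Ordered Spaces*, Springer (2003).

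[10] D.T. Luc, *Theory of Vector Optimization*, Lecture Notes in Economics and Mathematical Systems 319, Springer (1989).

[11] J.-H. Qiu, "A partial order principle and vector variational principle for $\epsilon$-efficient solutions in the sense of Németh", arXiv:1611.03301 (2016).

[12] B. Soleimani, "Characterization of approximate solutions of vector optimization problems with a variable order structure", *J. Optim. Theory Appl.* 162 (2014) 605–632.

[13] B. Soleimani and Chr. Tammer, "Scalarization of approximate solutions of vector optimization problem with variable order structure based on nonlinear scalarization", Report No. 03, Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg (2013).

[14] Chr. Tammer, "A generalization of Ekeland's variational principle", *Optimization* 25 (1992) 129–141.
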